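# SEMICONCAVITY AND EXACT SENSITIVITY RELATIONS FOR INFINITE HORIZON CONTROL PROBLEMS WITH A SMOOTH STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study autonomous discounted control problems with smooth data, a compact control set, and a smooth compact state constraint satisfying the inward pointing condition. Suppose that every control producing a tangent velocity can be varied so as to cross the boundary in both directions at first order. We prove that, for large discount rates, the value function is the sum of a concave function, a quadratic, and a multiple of the power $4/3$ of the constraint function. No convexity in the control is assumed, and the exponent is sharp. For almost every initial state, the co-state is then minus the gradient of the value function at all times, boundary arcs included. In dimension at least two, and for control sets that are polytopes or manifolds with corners, our condition is also necessary for semiconcavity to hold for all smooth costs and all uniformly small perturbations of the drift.

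*2020 Mathematics Subject Classification.* 49N60, 49K40, 49L20.

*Key words and phrases.* Infinite horizon, state constraints, semiconcavity, shadow prices, sensitivity relations.

## 1. Introduction

Given a discount rate $\lambda>0$, let $v(x_0)$ be the infimum of

$$\int_0^\infty e^{-\lambda t}\,l(x(t),u(t))\,dt \tag{1}$$

among the solutions of

$$\begin{cases} x'(t)=f(x(t),u(t)),\quad u(t)\in U & \text{a.e. } t\ge 0\\ x(0)=x_0,\quad x(t)\in A & t\ge 0.\end{cases} \tag{2}$$

Here $U\subset\mathbb R^m$ is compact and $A=\{b\ge0\}\subset\mathbb R^n$ is compact with smooth boundary. Solutions of (2) are called feasible pairs, and $V(t,x)=e^{-\lambda t}v(x)$ is the value function.

In economic models, the co-state $q$ of an optimal trajectory $\bar x$ is read as a shadow price:

$$-q(t)=\nabla_xV(t,\bar x(t)). \tag{3}$$

Under an inward pointing condition, Basco, Cannarsa and Frankowska [5] proved that $v$ is Lipschitz for large $\lambda$. They also obtained a normal maximum principle in which $-q(t)$ belongs to a generalized gradient of $V$. This inclusion becomes (3) if $V$ is *assumed* to be $C^1$. The Lipschitz estimate was later extended to nonautonomous problems [4, 6]. However, optimal trajectories may spend long intervals on the null set $\partial A$, where Rademacher's theorem gives no information.

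Without constraints, the step from Lipschitz continuity to (3) is made through semiconcavity (see [3, 10, 12]). With constraints, semiconcavity is known for special dynamics. Cannarsa and Castelpietra [9] proved a local result for a class of minimum time problems. Cannarsa, Capuani and Cardaliaguet [8] obtained semiconcavity up to the boundary, with modulus $Cr^{1/2}$, when $x'=u$ and the Lagrangian is uniformly convex in the velocity. The same modulus appears for the distance around an obstacle [1, 2]; see also [17] for Neumann problems. For a model Hamiltonian, Han [15] estimated the interior semiconcavity constant through the time needed to reach the boundary. In these settings the control acts in every direction. We know of no corresponding result for general control systems.

The purpose of this paper is to identify the condition that gives semiconcavity, as the inward pointing condition gives Lipschitz continuity. To describe it, let $U$ be a polytope or a manifold with corners, and set $g(x,u)=\langle\nabla b(x),f(x,u)\rangle$. The condition, called (T), reads:

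*for every $x\in\partial A$, zero is a regular value of $g(x,\cdot)$ on each open face of $U$.*

At a vertex this means that $g\neq0$. If $f$ is affine in $u$ and $U$ is a ball, it suffices that each boundary point admit one strictly inward and one strictly outward velocity. A single scalar control may do, whatever $n$ is. Condition (T) is a form of the independence condition that Hager [14] used, together with strong convexity, to prove Lipschitz continuity of optimal controls.

Assuming the inward pointing condition, we prove the following.

- Under (T) and for large $\lambda$, there is a concave function $\varphi:\mathbb R^n\to\mathbb R$ such that
$$v(x)=\varphi(x)+C_1\,b(x)^{4/3}+C_2|x|^2\qquad\forall x\in A \tag{4}$$
(Theorem 4.1). So $v$ is semiconcave up to the boundary with modulus $Cr^{1/3}$, and one explicit function accounts for the failure of a linear modulus. Neither convexity nor existence of optimal controls is needed. Under an additional rank condition, every $\lambda>0$ is allowed.
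- Under the same assumptions, for almost every $x_0$, formula (3) holds at **every** time along **every** optimal trajectory (Theorem 5.2).
- The exponent $4/3$ is sharp (Example 1), so the modulus $r^{1/2}$ of [8] does not extend to control systems. For control affine systems with convex $U$ and a cost strongly convex in $u$, the exponent improves to $3/2$ (Theorem 5.5).
- If $n\ge2$ and (T) fails, then after a uniformly small change of the drift there is a smooth cost for which $v$ has no modulus of semiconcavity, whatever $\lambda$ is (Theorem 6.1).

The proof of (4) has two ingredients. First, we embed each feasible arc in a twice differentiable family of arcs along which $b$ takes prescribed values. At nearly tangent velocities we vary the control. At the other velocities we vary the speed of time, a device that goes back to Dubovitskii and Milyutin [13] (compare the time delay in [19]). A second order version of the dynamic programming iteration of [5, 16] then gives semiconcavity along the level sets of $b$.

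Second, consider an arc that starts at the level $b=d$ and reaches the level $d/2$ at time $\tau$. A normal displacement $e$ can be absorbed by steering, with an error $e^2/\tau$, or by dilating time, with an error $\tau^2e^2/d^2$. The smaller of the two never exceeds $d^{-2/3}e^2$, which produces the exponent $4/3$. Both arguments use the absence of a terminal time, and the finite horizon analogue of (4) is false (Remark 2).

Section 2 fixes notation, and Section 3 constructs the comparison arcs. Semiconcavity is proved in Section 4 and the sensitivity relations in Section 5. Section 6 treats necessity and sharpness.

## 2. Preliminaries on semiconcave functions

The following assumptions are in force throughout.

**Hypothesis (H):**

- $U\subset\mathbb R^m$ is nonempty and compact, and $f$, $l$ are of class $C^2$ on $\mathbb R^n\times\mathbb R^m$;
- $b\in C^3(\mathbb R^n)$, the set $A=\{b\ge0\}$ is nonempty and compact, and $\nabla b\ne0$ on $\{b=0\}$;
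- (inward pointing condition) $\max_{u\in U}g(x,u)>0$ for all $x\in\partial A$.

We may suppose that $f$ and $l$ vanish for large $|x|$. Piecewise constant controls show that, for all small $\varepsilon\ge0$, each point of $\{b\ge\varepsilon\}$ is the origin of a trajectory remaining in that set. In particular $v$ is bounded on $A$. We use the dynamic programming principle

$$v(x_0)=\inf\Big\{\int_0^\tau e^{-\lambda t}l(x,u)\,dt+e^{-\lambda\tau}v(x(\tau))\Big\},$$

where the infimum is over the pairs feasible on $[0,\tau]$ (see [5, Lemma 4.1]).

A vector $p$ is a *supergradient* of $\phi:A\to\mathbb R$ at $x\in A$ if
$$\phi(z)\le\phi(x)+\langle p,z-x\rangle+o(|z-x|)\qquad\text{as } z\to x \text{ in } A.$$
Subgradients and differentiability are also understood relative to $A$.

A *modulus* is a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$. We call $\phi$ *semiconcave on $A$ with modulus $\omega$* if for every $x\in A$ there is $p$ such that

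$$\phi(z)\le\phi(x)+\langle p,z-x\rangle+|z-x|\,\omega(|z-x|)\qquad\forall z\in A.$$

This implies

$$\phi(x+\xi)+\phi(x-\xi)-2\phi(x)\le2|\xi|\,\omega(|\xi|)\qquad\text{whenever }[x-\xi,x+\xi]\subset A. \tag{5}$$

Our negative results all contradict (5), so they also apply to the definition in [12].

The next lemma is proved in the Appendix.

**Lemma 2.1.** *Let $\phi:\operatorname{int}A\to\mathbb R$ be bounded and locally Lipschitz, with a constant independent of the point. Then $\phi$ extends to a Lipschitz function on $A$.*

*Suppose also that, for some $K$, each $x\in\operatorname{int}A$ admits a vector $p_x$ with*
$$\phi(x+\xi)\le\phi(x)+\langle p_x,\xi\rangle+K|\xi|^2\qquad\text{for all sufficiently small }\xi.$$
*Then $\phi=\varphi+C|\cdot|^2$ on $A$, for a constant $C\geq 0$ and a concave Lipschitz function $\varphi$ on $\mathbb R^n$.*

## 3. Families of feasible trajectories

Let $\mathscr Z$ be the set of compactly supported $C^2$ vector fields $Z$ on $\mathbb R^m$ whose flow satisfies $e^{\theta Z}U=U$ for all $\theta\in\mathbb R$.

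**Hypothesis (T):** if $(x,u)\in\partial A\times U$ and $g(x,u)=0$, then $\langle\nabla_ug(x,u),Z(u)\rangle\ne0$ for some $Z\in\mathscr Z$.

Some conclusions improve under a rank condition, which implies (T).

**Hypothesis (F):** for all $(x,u)\in A\times U$, the vectors $f(x,u)$ and $\mathrm d_uf(x,u)Z(u)$, $Z\in\mathscr Z$, span $\mathbb R^n$.

**Remark 1.** (a) We call $U$ *regular* if $U=\{c_1\ge0,\dots,c_k\ge0\}$ with $c_j\in C^\infty$, where either all $c_j$ are affine or the active gradients are independent at each point. Then $\{Z(u):Z\in\mathscr Z\}$ is the orthogonal complement of the active gradients.

Indeed, for an active $j$ the function $\theta\mapsto c_j(e^{\theta Z}u)$ has a minimum at $0$. Conversely, in local coordinates that make the active $c_j$ linear, one can cut off any constant field annihilating them. So for regular $U$, condition (T) says that

$$\nabla_ug(x,u)\notin\operatorname{span}\{\nabla c_j(u):c_j(u)=0\}\qquad\text{if }(x,u)\in\partial A\times U,\ g(x,u)=0. \tag{6}$$

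(b) Let $f$ be affine in $u$ and let $U$ be a convex body with smooth boundary. Given (H), condition (T) is equivalent to $\min_{u\in U}g(x,u)\neq0$ on $\partial A$. Condition (F) holds if $0\in\operatorname{int}f(x,U)$ for all $x\in A$.

**Lemma 3.1.** *Assume* (T). *There exist $\rho\in(0,1]$, $r_0>0$, and Borel maps*
$$w(x,u;z,\eta)\in[1/2,2],\qquad \hat u(x,u;z,\eta)\in U,$$
*defined for $0\le b(x)\le\rho$, $u\in U$, and $(z,\eta)\in\mathbb R^n\times\mathbb R$ with $|z-x|+|\eta|<r_0$, such that*

$$w\,g(z,\hat u)=g(x,u)+\eta. \tag{7}$$

*Moreover, $(w,\hat u)=(1,u)$ at $(z,\eta)=(x,0)$, and both maps are $C^2$ in $(z,\eta)$ with uniformly bounded derivatives.*

*Proof.* We first work near a point $(x_*,u_*)\in\partial A\times U$. If $g(x_*,u_*)\ne0$, take $\hat u=u$ and $w=(g(x,u)+\eta)/g(z,u)$.

Otherwise choose $Z$ as in (T), and take $w=1$, $\hat u=e^{\theta Z}u$. Here $\theta(x,u;z,\eta)$ is the $C^2$ solution of (7) given by the implicit function theorem. By local uniqueness, $\theta(x,u;x,0)=0$.

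Finitely many such neighbourhoods, shrunk so that the bounds are uniform, cover $\partial A\times U$. They also cover $\{0\le b\le\rho\}\times U$ for small $\rho$. Assign to $(x,u)$ the first neighbourhood that contains it. □

We decrease $\rho$ so that $\nabla b\ne0$ on $\{0\le b\le\rho\}$, and we fix $\delta\in(0,1]$ with

$$\delta\max_{A\times U}|g|\le\rho/8. \tag{8}$$

Let $(x,u)$ be feasible on $[0,\tau]$, where $0<\tau\le1$, and suppose that $y(s):=b(x(s))\le\rho$ there. For parameters $(\xi,\eta,\sigma)\in\mathbb R^n\times\mathbb R\times\mathbb R$, consider the system

$$\begin{cases}X'=(1+\sigma)\,w\,f(X,\hat u), & X(0)=x(0)+\xi\\ T'=(1+\sigma)\,w, & T(0)=0\\ J'=(1+\sigma)\,w\,e^{-\lambda T}l(X,\hat u), & J(0)=0,\end{cases} \tag{9}$$

where $w$ and $\hat u$ are evaluated at $(x(s),u(s);X(s),\eta)$. For zero parameters, its solution is $(x(s),s,\bar J(s))$, with $\bar J(s)=\int_0^se^{-\lambda t}l(x,u)\,dt$.

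**Lemma 3.2.** *There is $r_1\in(0,1/2]$ such that* (9) *has a solution on $[0,\tau]$ whenever $|\xi|+|\eta|+|\sigma|\le r_1$ and $\eta\sigma=0$. This solution satisfies*

$$b(X(s))=b(x(0)+\xi)+(1+\sigma)\big(y(s)-y(0)+\eta s\big). \tag{10}$$

*Each of $X(\tau)-x(\tau)$, $T(\tau)-\tau$, and $J(\tau)-\bar J(\tau)$ is a linear function of $(\xi,\tau\eta,\tau\sigma)$, of norm at most $C$, plus a remainder bounded by $CR$, where*

$$R=|\xi|^2+\tau\eta^2+\tau^2\sigma^2.$$

*The number $r_1$ and the constants for $X$ and $T$ depend only on $f,U,b$. The constant for $J$ depends also on $l$ and $\lambda$.*

*Proof.* Write (9) as $Y'=(1+\sigma)G(s,Y,\eta)$. The map $G$ is measurable in $s$, and it is bounded together with its first two derivatives in $(Y,\eta)$. Let $D$ be the difference between $Y$ and the solution for zero parameters. Gronwall's lemma gives
$$|D|\le C(|\xi|+\tau|\eta|+\tau|\sigma|).$$
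The equations for $(X,T)$ involve neither $l$ nor $\lambda$. Applied to them, this bound gives existence on $[0,\tau]$ for small $r_1$.

Since $\eta\sigma=0$,
$$D'=G_YD+G_\eta\eta+\sigma G+O\big(|D|^2+\eta^2+|\sigma||D|\big),$$
with the coefficients evaluated along the reference solution. The integral of the last term is at most $CR$, so the expansion follows by variation of constants. Finally, (10) is obtained by integrating (7). □

The map $T$ is bi-Lipschitz, and $X\circ T^{-1}$ is a trajectory of the original system with cost $J(\tau)$. Therefore

$$b(X)\ge0\text{ on }[0,\tau]\quad\Longrightarrow\quad v(x(0)+\xi)\le J(\tau)+e^{-\lambda T(\tau)}v(X(\tau)). \tag{11}$$

Away from the boundary we use the *free variation*, that is, (9) with $w=1$, $\hat u=u(s)$, and $\sigma=0$. It satisfies (11) and the same expansions, with $R=|\xi|^2$.

## 4. The value function

**Theorem 4.1.** *Assume* (H) *and* (T). *There is $\lambda_0\ge0$, depending only on $f,U,b$, such that for every $\lambda>\lambda_0$*

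$$v=\varphi+C_1b^{4/3}+C_2|\cdot|^2\qquad\text{on }A,$$

*where $C_1,C_2\ge0$ and $\varphi$ is concave and Lipschitz on $\mathbb R^n$. If* (F) *holds, one can take $\lambda_0=0$.*

**Remark 2.** (a) In general, a lower bound on $\lambda$ is needed even when the constraint is inactive. For $f=x-x^3$, $l=x^2$, and $A=[-2,2]$, one has $v(0)=0$ and $v(x)\ge c|x|^\lambda$ near $0$. So (4) fails for $\lambda<2$.

(b) The system $x'=u\in[-1,1]$ on $A=[0,2]$ satisfies (F). Yet the problem of minimizing $x(1)$ has the value $\max\{x_0-1,0\}$, which is not semiconcave.

We first estimate $v$ along the level sets of $b$. Say that $z\in A$ is *aligned with* $x\in A$ if $b(x)\ge\rho/4$ or $b(z)=b(x)$.

**Proposition 1.** *Assume* (H) *and* (T). *There is $\lambda_0=\lambda_0(f,U,b)$, equal to $0$ under* (F), *with the following property. For each $\lambda>\lambda_0$ there is $K$ such that every $x\in A$ admits $p$, with $|p|\le K$, satisfying*

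$$v(z)\le v(x)+\langle p,z-x\rangle+K|z-x|^2\qquad\text{for all }z\text{ aligned with }x. \tag{12}$$

*Proof.* Let $\mathcal P(K,\varepsilon)$ be the same assertion with $\varepsilon$ added to the right side of (12). It holds with $p=0$ when $\varepsilon>2\|v\|_\infty$. We shall find $K$ such that $\mathcal P(K,\varepsilon)$ implies $\mathcal P(K,\varepsilon/2)$ for every $\varepsilon>0$. The proposition then follows by extracting, at each $x$, a convergent sequence of vectors $p$.

**Step 1.** Fix $x_0\in A$. Choose a feasible pair on $[0,\delta]$, with endpoint $x_1=x(\delta)$, such that
$$\bar J(\delta)+e^{-\lambda\delta}v(x_1)\le v(x_0)+\varepsilon/4.$$
Let $z=x_0+\xi$ be aligned with $x_0$, and set $e=b(z)-b(x_0)$. Suppose that $|\xi|\le r_2$, where $r_2\in(0,1]$ is small and depends only on $f,U,b$.

If $b(x_0)>\rho/2$, use the free variation. By (8), $y\ge3\rho/8$. Hence $X$ remains in $A$, and $X(\delta)$ is aligned with $x_1$.

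If $b(x_0)\le\rho/2$, use (9) with $\tau=\delta$, $\sigma=0$, and $\eta=-e/\delta$. By (10),

$$b(X(s))=y(s)+e\,(1-s/\delta). \tag{13}$$

Either $e=0$, or $b(x_0)\ge\rho/4$ and then $y\ge\rho/8\ge|e|$. So $X$ remains in $A$, and again $X(\delta)$ is aligned with $x_1$.

**Step 2.** Put $\Delta=X(\delta)-x_1$, $E=e^{-\lambda T(\delta)}$, and $\vartheta=e^{-\lambda\delta/2}$. In this step $C$ depends only on $f,U,b$, while $C'$ may also depend on $l$ and $\lambda$.

Since $e=\langle\nabla b(x_0),\xi\rangle+O(|\xi|^2)$, Lemma 3.2 gives a matrix $M$ and a vector $p_0$, with $\|M\|\le C$ and $|p_0|\le C'$, such that

$$|\Delta-M\xi|\le C|\xi|^2,\qquad E\le\vartheta,\qquad|E-e^{-\lambda\delta}|\le C\lambda\vartheta|\xi|,$$

$$J(\delta)+E\,v(x_1)\le v(x_0)+\varepsilon/4+\langle p_0,\xi\rangle+C'|\xi|^2. \tag{14}$$

By $\mathcal P(K,\varepsilon)$, there is $p_1$ with $|p_1|\le K$ and
$$v(X(\delta))\le v(x_1)+\langle p_1,\Delta\rangle+K|\Delta|^2+\varepsilon.$$
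Set $p=p_0+e^{-\lambda\delta}M^*p_1$, so that $|p|\le C'+C\vartheta K$. From (11) we obtain

$$v(z)\le v(x_0)+\langle p,\xi\rangle+\big(C'+C(1+\lambda)\vartheta K\big)|\xi|^2+(\vartheta+1/4)\varepsilon.$$

Choose $\lambda_0$ so that $\vartheta\le1/4$ and $C(1+\lambda)\vartheta\le r_2/4$ for all $\lambda>\lambda_0$. Then choose
$$K\ge\max\{4C'/r_2,\ 4\|v\|_\infty/r_2^2\}.$$
This gives $|p|\le Kr_2/2$, together with the required inequality for $|\xi|\le r_2$. For $|\xi|>r_2$ the inequality holds because $\langle p,\xi\rangle+K|\xi|^2\ge Kr_2^2/2\ge2\|v\|_\infty$.

**Step 3.** Assume (F). Apply the implicit function theorem to
$$(w,\theta_1,\dots,\theta_k)\mapsto w\,f\big(z,e^{\theta_1Z_1}\cdots e^{\theta_kZ_k}u\big),$$
for suitable $Z_i\in\mathscr Z$. As in Lemma 3.1, we obtain maps $w,\hat u$ with $w f(z,\hat u)=f(x,u)+\eta$, now for all $(x,u)\in A\times U$ and all small $z-x$ and $\eta\in\mathbb R^n$.

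Cover $\{0\le b\le\rho\}$ by finitely many $C^3$ charts $\Psi$ having $b$ as first coordinate. Decrease $\delta$ so that each arc of Step 1 with $b(x_0)\le\rho/2$ lies in one chart, at a uniform distance from its boundary. If $b(x_0)>\rho/2$, let $\Psi$ be the identity. Replace the variation of Step 1 by

$$X(s)=\Psi^{-1}\Big(\Psi(x(s))+(1-s/\delta)\big(\Psi(z)-\Psi(x_0)\big)\Big).$$

This arc remains in $A$ for the same reasons as before; in particular (13) still holds when $b(x_0)\le\rho/2$. Both $X(s)$ and $X'(s)$ are $C^2$ in $z$, with uniform bounds. Taking $\eta=X'(s)-x'(s)$ makes $X$ a time-changed trajectory, whose duration and cost satisfy (14).

Now $X(\delta)=x_1$, so $v(z)$ is bounded by the left side of (14). The same choice of $K$ therefore works for every $\lambda>0$. □

*Proof of Theorem 4.1.* Fix $\lambda>\lambda_0$. From now on, constants may depend on all the data.

**Step 1: two comparison arcs.** Let $d=b(x_0)\in(0,\rho/4)$. Take a feasible pair from $x_0$ whose cost is at most $v(x_0)+\varepsilon$, and set

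$$\tau=\min\big\{\delta,\ \inf\{s:y(s)=d/2\}\big\}. \tag{15}$$

Then $d/2\le y\le\rho$ on $[0,\tau]$, and $\tau\ge c_0d$ for a constant $c_0>0$. Moreover, $\bar J(\tau)+e^{-\lambda\tau}v(x(\tau))\le v(x_0)+\varepsilon$.

Let $z=x_0+\xi$ and $e=b(z)-d$, where $|\xi|\le cd$ and $c>0$ is a small constant. Suppose that a solution of (9) remains in $A$ and satisfies $b(X(\tau))=y(\tau)$. Then (11), Proposition 1 at $x(\tau)$, and Lemma 3.2 give

$$v(z)\le v(x_0)+\varepsilon+\Lambda(\xi,\tau\eta,\tau\sigma)+CR, \tag{16}$$

where the linear form $\Lambda$ has norm at most $C$ and does not depend on $z$.

First take $\sigma=0$ and $\eta=-e/\tau$. These parameters are allowed because $\tau\ge c_0d$ and $c$ is small. We have $b(X(s))=y(s)+e(1-s/\tau)\ge0$, so

$$v(z)\le v(x_0)+\varepsilon+\Lambda(\xi,-e,0)+C\Big(|\xi|^2+\frac{e^2}{\tau}\Big). \tag{17}$$

If $\tau<\delta$, we may instead take $\eta=0$ and $\sigma=2e/d$. By (10),
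$$b(X(s))=d/2+(1+\sigma)\big(y(s)-d/2\big).$$
This is positive, and at $s=\tau$ it equals $d/2=y(\tau)$. Hence

$$v(z)\le v(x_0)+\varepsilon+\Lambda(\xi,0,2\tau e/d)+C\Big(|\xi|^2+\frac{\tau^2e^2}{d^2}\Big). \tag{18}$$

**Step 2: Lipschitz continuity.** Since $e^2/\tau\le C|\xi|$ and $\varepsilon$ is arbitrary, (17) gives $v(z)\le v(x_0)+C|\xi|$ for $|\xi|\le cd$. When $b(x_0)\ge\rho/4$, this bound follows from (12). Exchanging the roles of two nearby points, we see that $v$ is locally Lipschitz in $\operatorname{int}A$ with a uniform constant. Let $\tilde v$ be the extension given by Lemma 2.1.

Let $x_0\in\partial A$. For $z\in A$ we have $e=b(z)\ge0$, so the arc in (13) is feasible. Then (16), with $\tau=\delta$, gives $v(z)\le v(x_0)+C|z-x_0|$ near $x_0$. Thus $\tilde v(x_0)\le v(x_0)$. Following an inward velocity for a time tending to zero gives the opposite inequality. So $v$ is Lipschitz on $A$.

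**Step 3: the second order bound.** In Step 1, use (17) if $\tau\ge\min\{\delta,d^{2/3}\}$, and use (18) otherwise. In both cases the coefficient of $e^2$ is at most $Cd^{-2/3}$. For fixed $x_0$, the coefficients of the linear terms stay bounded as $\varepsilon\to0$. Passing to the limit along a subsequence, we get

$$v(x_0+\xi)\le v(x_0)+\langle p,\xi\rangle+\alpha e+C\big(|\xi|^2+d^{-2/3}e^2\big)\qquad\text{for }|\xi|\le cd,$$

where $|p|\le C$ and $\alpha\in\mathbb R$.

The vector $p+\alpha\nabla b(x_0)$ is a supergradient of the Lipschitz function $v$ at an interior point. Since $|\nabla b(x_0)|$ is bounded below, it follows that $|\alpha|\le C$, uniformly in $x_0$.

Now expand $e$, and use (12) where $b\ge\rho/4$. Each $x\in\operatorname{int}A$ then admits $p_x$ such that, as $\xi\to0$,

$$v(x+\xi)\le v(x)+\langle p_x,\xi\rangle+C|\xi|^2+C\,b(x)^{-2/3}\langle\nabla b(x),\xi\rangle^2+o(|\xi|^2). \tag{19}$$

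On the other hand,
$$D^2\big(b^{4/3}\big)=\tfrac49\,b^{-2/3}\,\nabla b\otimes\nabla b+\tfrac43\,b^{1/3}D^2b.$$
So, for large $C_1$, the function $v-C_1b^{4/3}$ satisfies both assumptions of Lemma 2.1. The conclusion follows. □

**Corollary 1.** *Under the assumptions of Theorem 4.1, for $\lambda>\lambda_0$:*

(i) *$v$ is semiconcave on $A$ with modulus $Cr^{1/3}$, and locally in $\operatorname{int}A$ with a linear modulus;*

(ii) *$\nabla v$ has finite total variation on $\operatorname{int}A$;*

(iii) *$v$ is twice differentiable a.e. in $A$, and $v|_{\partial A}$ is twice differentiable a.e. for the surface measure;*

(iv) *if $A$, $U$, and $l$ are convex and $f$ is affine in $(x,u)$, then $v\in C^{1,1/3}(A)$.*

*Proof.* The function $|b|^{4/3}$ is of class $C^{1,1/3}$ near $A$ and vanishes on $\partial A$. Its Hessian is integrable on $A$. So (i)–(iii) follow from (4) and Alexandrov's theorem.

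In case (iv), $v$ is convex, and therefore $0\le D^2v\le Cb^{-2/3}I$. Two interior points at a small distance $r$ can be joined by moving each of them inward by a length of order $r$ and connecting the resulting points. Integrating the bound along this path, we find that $\nabla v$ changes by at most $Cr^{1/3}$. □

For differentiability results in convex economic models, see [7, 18]. The next section does not require convexity of the problem.

## 5. Sensitivity relations

In this section we assume (H), (T), and $\lambda>\lambda_0$.

For $x\in A$, let $\Gamma(x)$ be the convex hull of the limits of $\nabla v(x_i)$, where $x_i\to x$ are interior points of differentiability. The map $\Gamma$ is bounded, has nonempty values, and has a closed graph. It coincides with Clarke's gradient in $\operatorname{int}A$, so $\Gamma(x)$ contains the set $\partial^0v(x)$ used in [5]. Every $p\in\Gamma(x)$ satisfies

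$$v(z)\le v(x)+\langle p,z-x\rangle+C|z-x|^{4/3}\qquad\forall z\in A, \tag{20}$$

$$l(x,u)+\langle p,f(x,u)\rangle-\lambda v(x)\ge0\qquad\forall u\in U. \tag{21}$$

Indeed, at interior points of differentiability these inequalities follow from Corollary 1 and from dynamic programming, respectively. They are preserved by limits and convex combinations.

Since $v$ is Lipschitz, the maximum principle of [5] applies. We need the following part of it.

**Theorem 5.1** ([5, Theorem 4.2])**.** *Let $(\bar x,\bar u)$ be optimal at $x_0\in\operatorname{int}A$. There exist a locally absolutely continuous $p$, a nonnegative Borel measure $\mu$, and a bounded Borel function $\nu$ such that the co-state*
$$q(t)=p(t)+\int_{[0,t]}\nu\,d\mu$$
*has locally bounded variation, and:*

(i) *$\nu(t)$ is a nonpositive multiple of $\nabla b(\bar x(t))$, and vanishes when $\bar x(t)\in\operatorname{int}A$;*

(ii) *$|p'(t)|\le C(|q(t)|+e^{-\lambda t})$ a.e.;*

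(iii) *$\bar u(t)$ maximizes $\langle q(t),f(\bar x(t),\cdot)\rangle-e^{-\lambda t}l(\bar x(t),\cdot)$ on $U$, for a.e. $t$;*

(iv) *$-e^{\lambda t}q(t)\in\Gamma(\bar x(t))$ a.e.*

Item (ii) is a consequence of the adjoint inclusion, with $C$ determined by the Lipschitz constants of $f$ and $l$ in $x$.

**Theorem 5.2.** *Assume* (H), (T), *and $\lambda>\lambda_0$. Let $(\bar x,\bar u)$ be optimal at $x_0\in\operatorname{int}A$, and let $q$ be any co-state as in Theorem 5.1. Then:*

(i) *$q$ is continuous, and $-q(t)$ is a supergradient of $V(t,\cdot)$ at $\bar x(t)$ for every $t\ge0$;*

(ii) *if $v$ is differentiable at $x_0$, as it is for almost every $x_0$, then $v$ is differentiable at each $\bar x(t)$ and*
$$-q(t)=e^{-\lambda t}\nabla v(\bar x(t))\qquad\forall t\ge0;$$

(iii) *under* (F), *the conclusion of* (ii) *holds for all $t>0$ and every $x_0\in\operatorname{int}A$.*

*In cases* (ii) *and* (iii) *the co-state $q$ is unique.*

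The proof uses two lemmas. The second is a constrained version of the forward propagation of subgradients (see [11]).

**Lemma 5.3.** *Let $t>0$, $x=\bar x(t)$, and $p_1,p_2\in\Gamma(x)$. Then $p_1=p_2$ in each of the following cases:*

(a) *$x\in\partial A$ and $p_1-p_2$ is a multiple of $\nabla b(x)$;*

(b) (F) *holds.*

*Proof.* By (21), the functions $h_i(u)=l(x,u)+\langle p_i,f(x,u)\rangle-\lambda v(x)$ are nonnegative on $U$. Optimality gives, as $r\downarrow0$,
$$v(\bar x(t-r))=v(x)+\int_{t-r}^t\big(l(x,\bar u(s))-\lambda v(x)\big)\,ds+o(r).$$
Comparing this with (20) at $z=\bar x(t-r)$, we find that $\int_{t-r}^th_i(\bar u(s))\,ds\le o(r)$.

Hence $\min_U(h_1+h_2)=0$. So some $u\in U$ is a zero and a minimum point of both functions. Differentiating along the flows of $\mathscr Z$ and subtracting, we obtain
$$\langle p_1-p_2,f(x,u)\rangle=0,\qquad\langle p_1-p_2,\mathrm d_uf(x,u)Z(u)\rangle=0\quad\forall Z\in\mathscr Z.$$
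The conclusion follows from (T) in case (a), and from (F) in case (b). □

**Lemma 5.4.** *If $v$ has a subgradient at $x_0$, then it has one at $\bar x(t)$ for every $t\ge0$.*

*Proof.* It suffices to pass from a time $t_1$ to any $t_2\in(t_1,t_1+\delta]$. Put $y=b(\bar x)$. For $z\in A$ near $\bar x(t_2)$, we construct a feasible arc $X$ on $[t_1,t_2]$ that ends at $z$.

If $y>0$ on $[t_1,t_2]$, solve the state equation backward from $z$ with the control $\bar u$.

Otherwise $y\le\rho$ on this interval, by (8). Choose $\tau\in(0,t_2-t_1]$; if $y(t_2)>0$, take it so small that $y>0$ on $[t_2-\tau,t_2]$. Set
$$\phi(s)=\max\{0,\,1-(t_2-s)/\tau\},\qquad e=b(z)-y(t_2).$$
Solve $X'=wf(X,\hat u)$ backward from $z$, with $w,\hat u$ evaluated at $(\bar x(s),\bar u(s);X(s),e\phi'(s))$. By (7), $b(X)=y+e\phi$. This is nonnegative for $z$ close to $\bar x(t_2)$: either $y(t_2)=0$ and $e\ge0$, or $y$ has a positive minimum on $[t_2-\tau,t_2]$.

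In both cases, after a change of time we have a feasible trajectory ending at $z$. Its initial point $X_1(z)$, duration $T(z)$, and cost $J(z)$ are differentiable at $\bar x(t_2)$. By dynamic programming,
$$v(z)\ge e^{\lambda T(z)}\big(v(X_1(z))-J(z)\big),$$
with equality at $z=\bar x(t_2)$. Since $v$ has a subgradient at $\bar x(t_1)$, the right side has one at $\bar x(t_2)$. So does $v$. □

*Proof of Theorem 5.2.* Put $P(t)=-e^{\lambda t}q(t)$. This function is right continuous. Its one-sided limits at $t$ belong to $\Gamma(\bar x(t))$, because $\Gamma$ has a closed graph. A jump can occur only on $\partial A$, and only in the normal direction. Lemma 5.3(a) excludes such jumps, and (i) follows from (20).

Suppose that $v$ is differentiable at $x_0$, and let $x=\bar x(t)$. By Lemma 5.4, $v$ has a subgradient $p^-$ at $x$. Every $p\in\Gamma(x)$ is a supergradient. Hence $p=p^-$ if $x$ is interior, and $p-p^-$ is a multiple of $\nabla b(x)$ if $x\in\partial A$. By Lemma 5.3(a), $\Gamma(x)=\{P(t)\}$ in both cases. Under (F), the same equality holds for all $t>0$ and every interior $x_0$, by Lemma 5.3(b).

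Finally, $\Gamma(x)=\{P(t)\}$ means that $\nabla v(x')\to P(t)$ as $x'\to x$. Thus the Lipschitz constant of $v-\langle P(t),\cdot\rangle$ on $A\cap B(x,r)$ tends to zero with $r$; at a boundary point one sees this after flattening $\partial A$. Therefore $\nabla v(x)=P(t)$. □

The continuity of the co-state improves (4) when the cost is strongly convex in the control.

**Theorem 5.5.** *Assume* (H), (T), *and $\lambda>\lambda_0$. Suppose that $U$ is convex, $f$ is affine in $u$, and $\nabla^2_{uu}l$ is positive definite on $A\times U$. Then* (4) *holds with $b^{3/2}$ in place of $b^{4/3}$.*

*Proof.* Optimal pairs exist, by weak compactness and convexity. Take one starting in $\operatorname{int}A$, and let $y=b(\bar x)$ and $P=-e^{\lambda t}q$. The function $P$ is continuous and bounded by the Lipschitz constant of $v$. By Theorem 5.1(i)–(ii), it is uniformly Lipschitz on the intervals where $y>0$.

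The minimizer of $l(x,\cdot)+\langle P,f(x,\cdot)\rangle$ on $U$ is a Lipschitz function of $(x,P)$ on bounded sets. So $y\in C^1$, and $y'$ is $C$-Lipschitz on the intervals where $y>0$. Moreover, $y'=0$ wherever $y=0$.

Suppose that $y'(s)=-\alpha<0$. Then no contact with $\partial A$ can occur in $[s,s+\alpha/C)$, and $y'(s+r)\le-\alpha+Cr$ on that interval. Integration gives $y(s)\ge\alpha^2/(2C)$. Thus $y'\ge-\sqrt{2Cy}$ at all times.

It follows that the time (15) satisfies $\tau\ge c\sqrt d$. Applying (17) to an optimal pair, we obtain (19) with $b^{-1/2}$ in place of $b^{-2/3}$. We conclude as before, using the Hessian of $b^{3/2}$. □

## 6. Necessity of the condition and sharpness of the exponents

By a *drift* we mean a field $a\in C_c^\infty(\mathbb R^n;\mathbb R^n)$.

**Theorem 6.1.** *Let $n\ge2$, let $f,U,b$ satisfy* (H), *and let $U$ be regular. The following are equivalent:*

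(i) (T) *holds;*

(ii) *there is $\varepsilon>0$ such that, for every drift with $\|a\|_\infty<\varepsilon$ and every $l\in C^2$, the value function for $f+a$ has the form* (4) *for all large $\lambda$;*

(iii) *there is $\varepsilon>0$ such that, for every drift with $\|a\|_\infty<\varepsilon$ and every $l\in C^\infty$, the value function for $f+a$ is semiconcave on $A$, with some modulus, for at least one $\lambda>0$.*

No perturbation is needed when (T) fails along a trajectory that touches the boundary quadratically from inside.

**Proposition 2.** *Let $f,U,b$ satisfy* (H), *with $U$ regular. Suppose that* (T) *fails at $(x_*,u_*)$ and that*
$$\gamma:=\langle\nabla_xg(x_*,u_*),f(x_*,u_*)\rangle>0.$$
*Then there is $l\in C^\infty$ such that, for every $\lambda>0$, $v$ has no modulus of semiconcavity on $A$.*

*Proof.* **Step 1: the cost.** Let $I=\{j:c_j(u_*)=0\}$ and
$$\psi(u)=|u-u_*|^2+\sum_{j\in I}c_j(u).$$
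Since (6) fails, $g(x_*,\cdot)$ differs from a linear combination of the $c_j$, $j\in I$, by $O(|u-u_*|^2)$. So

$$|g(x_*,u)|\le C\psi(u)\qquad\forall u\in U. \tag{22}$$

Let $\Phi_t$ be the flow of $f(\cdot,u_*)$. Put $x(t)=\Phi_t(x_*)$ and $N=\nabla b(x_*)/|\nabla b(x_*)|^2$. Choose $t_*>0$ so small that:

- $b(x(t))\ge\gamma t^2/4$ for $|t|\le t_*$;
- the derivative of $b\circ\Phi_t$ in the direction $N$ is positive on a fixed neighbourhood of $x_*$, for $0\le t\le2t_*$.

Take $\varepsilon_*\in(0,b(x(t_*)))$ so small that trajectories can be kept in $\{b\ge\varepsilon_*\}$ forever. Let $\chi\ge0$ be smooth, equal to $1$ near $x_*$, and equal to $0$ on that set. Define $l(x,u)=\chi(x)\psi(u)$. Then $v\ge0$ on $A$, and $v=0$ on $\{b\ge\varepsilon_*\}$.

**Step 2: three points.** For small $r>0$, put $x_r=x(-r)$ and $\xi=r^{5/2}N$. The segment $[x_r-\xi,x_r+\xi]$ lies in $\operatorname{int}A$. From $x_r$ and from $x_r+\xi$, the control $u_*$ is feasible for the time $r+t_*$ and leads to $\{b\ge\varepsilon_*\}$. Hence
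$$v(x_r)=v(x_r+\xi)=0.$$

Let $(X,u)$ be any feasible pair on $[-r,0]$ starting from $x_r-\xi$, and put $S=\int_{-r}^0\psi(u)\,dt$. Then $|X-x_*|\le Cr$. By Gronwall's lemma and the Cauchy–Schwarz inequality,
$$|X(t)-x(t)|\le C\big(r^{5/2}+\sqrt{rS}\big).$$
By (22),
$$|g(X,u)-g(X,u_*)|\le C\psi(u)+Cr|u-u_*|\le C\big(\psi(u)+r^2\big).$$
Integrating the derivative of $b(X)-b(x)$, we obtain, for small $r$,

$$0\le b(X(0))\le-\tfrac12r^{5/2}+C(S+r^3)+Cr\big(r^{5/2}+\sqrt{rS}\big)\le-\tfrac14r^{5/2}+CS.$$

Since $\chi(X)=1$, this gives $v(x_r-\xi)\ge c\,e^{-\lambda r}|\xi|$. So (5) fails for every modulus as $r\to0$. □

*Proof of Theorem 6.1.* Consider the compact set
$$\mathcal R=\{(x,u)\in\partial A\times U:\langle\nabla_ug(x,u),Z(u)\rangle=0\ \ \forall Z\in\mathscr Z\}.$$
It is unchanged by a drift, and (T) says that $g\ne0$ on $\mathcal R$. So (T) and the inward pointing condition persist when $\|a\|_\infty$ is small. By Theorem 4.1, (i) implies (ii). Clearly (ii) implies (iii).

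Suppose that (T) fails at $(x_*,u_*)$. Since $n\ge2$, there is an arbitrarily small $a_0\perp\nabla b(x_*)$ with $\zeta:=f(x_*,u_*)+a_0\ne0$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$, and set

$$a(x)=\chi\Big(\frac{x-x_*}{r}\Big)\Big(a_0+k\langle\zeta,x-x_*\rangle\nabla b(x_*)\Big).$$

For $f+a$, condition (T) still fails at $(x_*,u_*)$. The corresponding number $\gamma$ is $k|\zeta|^2|\nabla b(x_*)|^2$ plus a term independent of $k$ and $r$. Fix $k$ so that $\gamma>0$.

As $r\to0$, we have $\|a\|_\infty\le|a_0|+O(r)$. So the drift can be made arbitrarily small, and it then preserves (H). Proposition 2 shows that (iii) fails. □

**Example 1.** We show that $4/3$ cannot be increased in Theorem 4.1, for any $\lambda>0$.

Let $\beta\ge0$ be a smooth, convex, coercive function on $\mathbb R^2$ that vanishes on $[-1,1]^2$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, supported in $(-1/2,1/2)^2$, and equal to $1$ near the origin. In $\mathbb R^3$, take

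$$b(x)=x_1-\tfrac12x_1^2-\beta(x_2,x_3),\qquad U=[-1,1]\times[0,1],$$

$$f(x,u)=u_1\nabla b(x)+\chi(x_2,x_3)\,(-x_3u_2,\,1,\,0),\qquad l(x,u)=u_1^2+x_2u_2.$$

The set $A$ is smooth, compact, and convex, and $|1-x_1|\le1$ on it. The control $(1,0)$ points inward. On $\partial A$, the equality $g=0$ forces $|u_1|\le1/2$, while $\partial_{u_1}g=|\nabla b|^2>0$. So (H) and (T) hold.

Start from $(y,-r^2,r)$, with $r>0$ small. Whatever the control, $x_3\equiv r$ and $x_2'=\chi(x_2,r)$. Hence $x_2(t)=t-r^2$ on $[0,r^2]$, and $x_2\ge0$ afterwards. The first coordinate satisfies
$$x_1'=(1-x_1)u_1-\chi\, r\,u_2.$$
With $x_2^\pm$ denoting the positive and negative parts, the cost equals

$$m_r+\int_0^\infty e^{-\lambda t}\big(u_1^2+x_2^+u_2+x_2^-(1-u_2)\big)\,dt,\qquad m_r=-\int_0^\infty e^{-\lambda t}x_2^-\,dt.$$

For $y=r^3$ and $y=2r^3$, the control $u_1=0$, $u_2=\mathbf 1_{[0,r^2]}$ is feasible. So the value at both points is $m_r$.

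For $y=0$, feasibility at time $r^2$ requires
$$\int_0^{r^2}|u_1|\,dt+r\int_0^{r^2}(1-u_2)\,dt\ge r^3.$$
If the first term is at least $r^3/2$, then $\int_0^{r^2}u_1^2\,dt\ge r^4/4$. Otherwise $\int_0^{r^2}(1-u_2)\,dt\ge r^2/2$, which implies $\int_0^{r^2}(r^2-t)(1-u_2)\,dt\ge r^4/8$.

Consequently, for $x=(r^3,-r^2,r)$ and $\xi=(r^3,0,0)$,

$$v(x+\xi)+v(x-\xi)-2v(x)\ge\tfrac18e^{-\lambda r^2}|\xi|^{4/3}.$$

Thus $v$ has no modulus of semiconcavity that is $o(s^{1/3})$ as $s\to0$, and (4) fails with any larger exponent.

**Example 2.** The exponent in Theorem 5.5 is also sharp. Keep $b$ and $\chi$, and take
$$U=[-1,1],\qquad f=u\nabla b+\chi\,(0,1,0),\qquad l=(u-x_2)^2.$$
Start from $(y,-r,0)$. The control $u=x_2$ is feasible for $y=r^2$ and $y=2r^2$, so the value is zero at these points. For $y=0$, feasibility requires $\int_0^ru\,dt\ge0$, and therefore $\int_0^r(u-x_2)^2dt\ge r^3/4$. The second difference of $v$ with step $r^2$ is thus at least $e^{-\lambda r}r^3/4$.

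## Appendix

*Proof of Lemma 2.1.* Cover $A$ by finitely many open sets $O$ carrying diffeomorphisms $\Psi$ for which $\Psi(O\cap\operatorname{int}A)$ is a ball or a half-ball. We may assume that $\Psi$ and $\Psi^{-1}$ are $C^2$ on neighbourhoods of the closures of their domains. Let $r>0$ be a Lebesgue number of the cover.

Each function $\tilde\phi=\phi\circ\Psi^{-1}$ is Lipschitz, because its domain is convex. This gives the Lipschitz estimate for $\phi$ at distances less than $r$. Boundedness gives it at larger distances, and the first assertion follows.

Under the second assumption, the vectors $p_x$ are bounded by the Lipschitz constant. So $\tilde\phi$ satisfies the same local inequality, with a uniform constant $K'$. In other words, $\tilde\phi-K'|\cdot|^2$ is touched from above by an affine function near each point.

A continuous function with this property is concave. Otherwise, parametrize by $s\in[0,1]$ a segment on which it falls below its chord. Subtract the chord and add $\varepsilon s(1-s)$. For small $\varepsilon>0$ the result has an interior minimum, which is incompatible with an affine function touching from above at that point.

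By concavity, the local inequalities for $\tilde\phi$ hold on its whole domain. In the original variables, this gives
$$\phi(z)\le\phi(x)+\langle p_x,z-x\rangle+C|z-x|^2$$
for $x,z\in\operatorname{int}A$ with $|z-x|<r$. After increasing $C$, it holds for all $x,z\in\operatorname{int}A$. Finally, set

$$\varphi(z)=\inf_{x\in\operatorname{int}A}\big\{\phi(x)+\langle p_x,z-x\rangle+C|z-x|^2-C|z|^2\big\}.$$

This is an infimum of affine functions with bounded coefficients, so it is concave and Lipschitz on $\mathbb R^n$. It equals $\phi-C|\cdot|^2$ on $\operatorname{int}A$, and hence on $A$. □
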